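# The First-Order Capacity Region of the One-Bit Massive MIMO Uplink with an I.I.D. Gaussian Channel Matrix Known to All Terminals

Claude

*Autonomous unpublished manuscript*

**Abstract.** A real Gaussian multiple access channel (MAC) with $K$ single-antenna transmitters and $N$ receive antennas, each followed by a one-bit analog-to-digital converter (ADC), is studied under average power constraints. The channel matrix has i.i.d. zero-mean Gaussian entries. It is drawn once and revealed to all terminals, so the input distributions and the fixed ADC thresholds may be tailored to it. For $K\to\infty$ with $N/K$ bounded, the capacity region is determined to within $\ell_1$ distance $o(K)$. The result holds with probability exponentially close to one, simultaneously for all power constraints, however large or unbalanced. To this accuracy, the region is achieved by Gaussian codebooks, time sharing with power control, and zero thresholds. For equal powers, the limiting sum capacity per user is a one-dimensional minimum. With unlimited power, it is strictly below what cooperating transmit antennas achieve, for every positive limiting ratio $N/K$.

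**Index Terms.** Gaussian multiple access channel, one-bit quantizer, capacity region, massive MIMO.

## I. Introduction

A receiver with hundreds of antennas can afford only coarse analog-to-digital conversion, and the cheapest converter is a single comparator. For one antenna, the effect of this front end on optimal signaling is well documented. Antipodal inputs are optimal when the threshold is zero [1], whereas a nonzero threshold with flash signaling does better at low signal-to-noise ratio (SNR) [2]. Rassouli, Varasteh and Gündüz [3] asked what a one-bit ADC does to the capacity region of a MAC. For two transmitters and one receive antenna, they showed that boundary points are achieved by time sharing among inputs with at most five mass points.

The application behind that question is the massive multiple-input multiple-output (MIMO) uplink, where much less is known about capacity. For cooperating transmit antennas that know the channel, Mo and Heath [4] related the infinite-SNR capacity to the number of cells of a hyperplane arrangement. At finite SNR, this capacity is not an analytic function of the power for almost every matrix with at least two rows [5]. Asymptotics in the number of receive antennas are given in [6], and MACs with analog processing before the comparators are treated in [7]. For the uplink itself, the usual analysis linearizes the quantizer and gives achievable rates [8].

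The closest earlier work lets both dimensions grow proportionally. The replica method was applied to quantized MIMO in [9], [10]. Barbier, Krzakala, Macris, Miolane and Zdeborová [11] proved the replica formula for generalized linear models, which gives the mutual information of our channel for a prescribed i.i.d. input. In all three works the input distribution is independent of the channel matrix. They therefore give no converse for a known matrix, where each transmitter may fit its constellation to the channel, use a nonzero mean to move the thresholds, or signal at a scale very different from the others.

In this paper we prove such a converse, together with a matching inner bound, for the whole capacity region. We consider a real i.i.d. Gaussian matrix with $N/K$ bounded. The two bounds agree up to $o(K)$, uniformly over all power constraints. The converse has to use the independence of the transmitters, because it is false when they cooperate. It rests on two observations.

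- For independent bounded inputs, the mutual information deviates from its mean by order $K$ with probability only $e^{-\Omega(K^2)}$. Up to a small error there are only $e^{O(K)}$ such input distributions, so none of them can exploit the realization of the matrix.
- An arbitrary product distribution has only one relevant scale. Noise added below this scale flips few output bits. The few inputs that exceed it span few dimensions, and so can produce few sign patterns.

The remaining ingredients adapt known ideas. The averaged channel is symmetrized by a random rotation, in the spirit of Telatar [12]. For Gaussian inputs we need the formula of [11] with unequal variances, known interferers and arbitrary thresholds. We prove this version directly, using adaptive interpolation as in [11], adding one measurement at a time as in [13], and obtaining concentration from log-concavity as in [14].

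Section II describes the model. Section III states the main theorem and its consequences for the sum capacity. The theorem is proved in Section IV, with technical steps placed in the appendices. Section V concludes.

**Notations.** Logarithms are natural, and $H_b$ is the binary entropy function. We use the standard bound $H_b(p)\le 2\ln 2\sqrt{p(1-p)}\le2\sqrt p$. The variable $W$ is standard normal, with density $\phi$, distribution function $\Phi$, and $Q=1-\Phi$. For $A\subseteq[1:K]=\{1,\dots,K\}$, we write $\mathbf X_A=(X_k)_{k\in A}$ and $R(A)=\sum_{k\in A}R_k$. The Euclidean and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$.

## II. System Model and Preliminaries

There are $K$ transmitters and $N$ receive antennas, and $\alpha=N/K$. In each channel use the decoder observes
$$\mathbf Y=\Gamma(\mathbf H\mathbf X+\mathbf b+\mathbf Z),\tag{1}$$
where $\Gamma(t)=\mathbb 1\{t\ge0\}$ acts on each coordinate, and $\mathbf Z\sim\mathcal N(0,\mathbf I_N)$ is independent across channel uses.

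The matrix $\mathbf H\in\mathbb R^{N\times K}$ has rows $\mathbf h_1,\dots,\mathbf h_N$ and i.i.d. $\mathcal N(0,1/K)$ entries. It stays fixed during the transmission and is known to all terminals. The offset $\mathbf b\in\mathbb R^N$ sets the thresholds. It may depend on $\mathbf H$, but not on the received signal.

The messages are independent, and each codeword of transmitter $k$ has average power at most $P_k$. Path losses can be absorbed into $\mathbf P=(P_1,\dots,P_K)$. Under the average error criterion, the capacity region $\mathscr C(\mathbf H,\mathbf b,\mathbf P)$ is the closure of the set of $\mathbf R\in[0,\infty)^K$ such that
$$R(A)\le I(\mathbf X_A;\mathbf Y|\mathbf X_{A^c},U),\qquad A\subseteq[1:K],\tag{2}$$
for some finite-valued $U$ and inputs that are independent given $U$, with $\mathbb E[X_k^2]\le P_k$. See [15, Ch. 4] and [3, Prop. 1].

For a given law of $\mathbf X$, put
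$$I_A(\mathbf H,\mathbf b,\mathbf X)=I(\mathbf X_A;\mathbf Y|\mathbf X_{A^c})=H(\mathbf Y|\mathbf X_{A^c})-H(\mathbf Y|\mathbf X).\tag{3}$$
Its average over $\mathbf H$, with $\mathbf b$ and the law of $\mathbf X$ held fixed, is denoted by $\bar I_A(\mathbf b,\mathbf X)$.

A *rank function* is a nondecreasing submodular set function that vanishes at $\emptyset$. The right side of (2) is one. The following fact is due to Edmonds [16].

**Lemma 1.** Let $f$ be a rank function, and let $\mathbf R\ge0$ satisfy $R(A)\le f(A)+\theta$ for all $A$. Then some $\mathbf R'\ge0$ satisfies $R'(A)\le f(A)$ for all $A$, and $\|\mathbf R-\mathbf R'\|_1\le\theta$.

*Proof.* Take a maximal $\mathbf R'$ with $0\le\mathbf R'\le\mathbf R$ that satisfies the constraints. By submodularity, the union $T$ of all tight sets is tight. By maximality, $T$ contains every $k$ with $R_k'<R_k$. Hence $\|\mathbf R-\mathbf R'\|_1=R(T)-f(T)\le\theta$. ∎

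The results are expressed through the functions
$$J(t)=\frac{\phi(t)^2}{\Phi(t)Q(t)},\qquad j(z)=\mathbb E\,J(\sqrt z\,W),\qquad \psi(x)=\mathbb E\,H_b\Big(\Phi\Big(\sqrt{\tfrac{1-x}{x}}\,W\Big)\Big),\tag{4}$$
for $z\ge0$ and $0<x\le1$, with $\psi(0)=0$. For $0\le V\le\rho$ and $b\in\mathbb R$, let
$$\iota_b(V,\rho)=\mathbb E\,H_b\Big(\Phi\Big(\frac{\sqrt{\rho-V}\,W+b}{\sqrt{1+V}}\Big)\Big)-\mathbb E\,H_b\big(\Phi(\sqrt\rho\,W+b)\big).\tag{5}$$
This is the information that one comparator gives about a Gaussian signal of variance $\rho$, of which a part of variance $V$ is still unknown. For $b=0$ it equals
$$\iota(V,\rho)=\psi\Big(\frac{1+V}{1+\rho}\Big)-\psi\Big(\frac1{1+\rho}\Big).\tag{6}$$

**Lemma 2.**

(i) $0<J\le1$, $j$ is nonincreasing, and $z\,j(z)$ is concave and nondecreasing.

(ii) $\psi$ is increasing and concave, $\psi(x)\le\sqrt x$, and $\psi'(x)=j(\frac{1-x}{x})/(2x)$. Consequently,
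$$\iota'(V,\rho)\triangleq\frac{\partial\iota}{\partial V}=\frac1{2(1+V)}\,j\Big(\frac{\rho-V}{1+V}\Big)\tag{7}$$
is nonincreasing in both $V$ and $\rho$.

(iii) $\iota_b(V,\rho)\le\iota(V,\rho)$ for every $b$.

*Proof.* See Appendix A. ∎

## III. Main Results

A *profile* is a vector $\mathbf s\in[0,\infty)^K$ of input variances. Its mean is denoted by $\rho=\frac1K\sum_{k=1}^Ks_k$. For $A\subseteq[1:K]$, let $V_A(r)=\frac1K\sum_{k\in A}\frac{s_k}{1+rs_k}$, and define
$$G_A(\mathbf s)=\min_{r\ge0}\Big\{\frac12\sum_{k\in A}\Big[\ln(1+rs_k)-\frac{rs_k}{1+rs_k}\Big]+N\,\iota\big(V_A(r),\rho\big)\Big\}.\tag{8}$$
The transmitters outside $A$ enter through $\rho$. Their signals saturate the comparators even after they have been decoded.

**Proposition 1.** The minimum in (8) is attained at the unique solution $r^*$ of
$$r=2\alpha\,\iota'(V_A(r),\rho),\tag{9}$$
and $r^*\le\alpha$. Moreover,
$$G_A(\mathbf s)=\min_{r\ge0}\Big\{\frac12\sum_{k\in A}\ln(1+rs_k)+N\Lambda_\rho(r)\Big\},\qquad \Lambda_\rho(r)\triangleq\max_{0\le V\le\rho}\Big[\iota(V,\rho)-\frac{rV}{2\alpha}\Big],\tag{10}$$
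and this minimum is also attained at $r^*$.

*Proof.* See Appendix B. ∎

Let $\mathscr G(\mathbf P)$ be the set of $\mathbf R\in[0,\infty)^K$ such that
$$R(A)\le\mathbb E[G_A(\mathbf S)],\qquad A\subseteq[1:K],\tag{11}$$
for some finite-valued random profile $\mathbf S$ with $\mathbb E[S_k]\le P_k$ for all $k$. This region does not depend on $\mathbf H$.

**Theorem 1.** For all $\alpha_0,\epsilon>0$ there are $c>0$ and $K_0$ with the following property. If $K\ge K_0$ and $1\le N\le\alpha_0K$, then with probability at least $1-e^{-cK}$ over $\mathbf H$, both statements below hold simultaneously for all $\mathbf P\in[0,\infty)^K$.

(i) For every $\mathbf b\in\mathbb R^N$, each point of $\mathscr C(\mathbf H,\mathbf b,\mathbf P)$ is within $\ell_1$ distance $\epsilon K$ of a point of $\mathscr G(\mathbf P)$.

(ii) Each point of $\mathscr G(\mathbf P)$ is within $\ell_1$ distance $\epsilon K$ of a point of $\mathscr C(\mathbf H,\mathbf 0,\mathbf P)$. The latter is achieved by inputs that are zero-mean Gaussian given $U$, with a joint law of $(U,\mathbf X)$ that does not depend on $\mathbf H$.

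*Proof.* See Section IV. ∎

Let $C_{\rm sum}(\mathbf H,\mathbf b,\mathbf P)$ denote the sum capacity. For $P\in[0,\infty]$, put $p=P/(1+P)$, with $p=1$ if $P=\infty$, and define
$$c_\alpha(P)=\min_{0\le q<1}\Big\{-\frac{q+\ln(1-q)}2+\alpha\big[\psi(1-pq)-\psi(1-p)\big]\Big\}.\tag{12}$$
This is the replica expression of [11] for i.i.d. Gaussian inputs. The new content of the next statement is the upper bound.

**Corollary 1.** On the event of Theorem 1, for all $\mathbf b$ and $\mathbf P$,
$$\frac1KC_{\rm sum}(\mathbf H,\mathbf b,\mathbf P)\le c_\alpha\Big(\frac1K\sum_kP_k\Big)+\epsilon .$$
If $\mathbf b=\mathbf 0$ and all powers equal $P$, the left side is at least $c_\alpha(P)-\epsilon$. Its supremum over all powers and thresholds is within $\epsilon$ of $c_\alpha(\infty)$.

*Proof.* For the constant profile $s_k=P$, the substitution $q=rP/(1+rP)$ in (8) gives $G_{[1:K]}=Kc_\alpha(P)$. For any profile, Jensen's inequality in (10) gives $G_{[1:K]}(\mathbf s)\le Kc_\alpha(\rho)$. By Lemma 2(ii),
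$$\psi(1-pq)-\psi(1-p)=\frac12\int_q^1z_u\,j(uz_u)\,du,\qquad z_u=\frac{P}{1+(1-u)P}.$$
Since $z_u$ is concave and increasing in $P$, Lemma 2(i) shows that this integral is concave and nondecreasing in $P$. So is the minimum $c_\alpha(P)$. Therefore $\mathbb E[G_{[1:K]}(\mathbf S)]\le Kc_\alpha(\frac1K\sum_kP_k)$, and the upper bound follows from Theorem 1(i).

It is shown in Section IV that $A\mapsto G_A(\mathbf s)$ is a rank function. Hence, for equal powers, $\mathscr G(\mathbf P)$ contains a point with sum $Kc_\alpha(P)$, and Theorem 1(ii) gives the lower bound. Finally, $c_\alpha(P)\to c_\alpha(\infty)$ as $P\to\infty$, because $\psi$ is uniformly continuous. ∎

Cooperating transmit antennas with unlimited power can place one input in each cell cut out by the rows of $\mathbf H$. Almost surely, this achieves the rate $\ln\big(2\sum_{k<K}\binom{N-1}{k}\big)$ [4], [17]. As $K\to\infty$ with $N/K\to\alpha$, this rate divided by $K$ tends to
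$$c_\alpha^{\rm coop}=\begin{cases}\alpha\ln2,&\alpha\le2,\\ \alpha H_b(1/\alpha),&\alpha>2.\end{cases}\tag{13}$$

**Corollary 2.** For every $\alpha>0$, we have $c_\alpha(\infty)<c_\alpha^{\rm coop}$. Thus, in this limit, the lack of cooperation costs a rate proportional to $K$ that no increase in power can recover.

*Proof.* By (12), $c_\alpha(\infty)$ is the minimum over $0<x\le1$ of $\frac12(x-1-\ln x)+\alpha\psi(x)$. At $x=1$ this expression equals $\alpha\ln2$ and has a positive left derivative, which settles the case $\alpha\le2$. For $\alpha>2$, take $x=\alpha^{-2}$ and use $\psi(x)\le\sqrt x$ to get $c_\alpha(\infty)\le\ln\alpha+\frac58$. On the other hand,
$$\alpha H_b(1/\alpha)=\ln\alpha+(\alpha-1)\ln\frac{\alpha}{\alpha-1}\ge\ln\alpha+\ln2.\qquad∎$$

As a numerical illustration, (12) with $P=\infty$ gives about $0.86$ bit per receive antenna at $\alpha=1$, and about $0.74$ bit at $\alpha=2$. Cooperation gives one bit in both cases.

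**Remark 1.** In [3, Remark 2], a convex hull is shown to be no substitute for the auxiliary variable $U$. The same is true of the random profile in (11).

Let $K$ be even and $A=[1:K/2]$. Take $P_k=2$ on $A$ and $P_k=2\cdot10^4$ elsewhere. For a fixed profile $\mathbf s\le\mathbf P$, we have $V_A(0)\le1$. Setting $r=0$ in (8) and using the concavity of $\psi$ gives
$$G_A\le N\psi\big(\tfrac1{1+\rho}\big),\qquad G_{[1:K]}\le N\big[\ln2-\psi\big(\tfrac1{1+\rho}\big)\big].$$
Hence $R(A)+R([1:K])\le N\ln2$ on the convex hull of all such regions.

Now let only $A$ transmit, with power $30$, for $1/15$ of the time, and let only $A^c$ transmit, with power $2\cdot10^4$, otherwise. The sum in (8) is nonnegative, and $r^*\le\alpha$. So, as $\alpha\to0$, the lower limit of $\mathbb E[G_A+G_{[1:K]}]/N$ is at least
$$\tfrac2{15}\big(\ln2-\tfrac14\big)+\tfrac{14}{15}\big(\ln2-\tfrac1{100}\big)>\ln2.$$
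For small $\alpha$, the region $\mathscr G(\mathbf P)$ is therefore strictly larger than the convex hull.

## IV. Proof of Theorem 1

Throughout this section, $\alpha\le\alpha_0$. Let $\mathscr P_L$ be the class of random vectors with independent zero-mean coordinates that satisfy $\mathbb E[X_k^4]\le L^4$. Their variances are at most $L^2$. Let $\mathbf X^{\mathbf s}\sim\mathcal N(0,\operatorname{diag}\mathbf s)$. Constants $C$, and bounds written as $o(\cdot)$ for $K\to\infty$, depend only on $\alpha_0$ and $L$.

We first evaluate Gaussian inputs on average over $\mathbf H$, and show that they are optimal on average within $\mathscr P_L$. We then remove the averaging, and finally the restriction to $\mathscr P_L$. Two continuity estimates are used repeatedly.

**Lemma 3.** If $(\mathbf X_A,\mathbf X_A')$ is independent of $(\mathbf X_{A^c},\mathbf X_{A^c}')$, then for any fixed $\mathbf H,\mathbf H',\mathbf b,\mathbf b'$,
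$$|I_A(\mathbf H,\mathbf b,\mathbf X)-I_A(\mathbf H',\mathbf b',\mathbf X')|\le2\sqrt{N\,\mathbb E\|\mathbf H\mathbf X+\mathbf b-\mathbf H'\mathbf X'-\mathbf b'\|^2}.\tag{14}$$

*Proof.* See Appendix C. ∎

The second estimate concerns two binary output vectors with $\pi_n=\Pr\{Y_n\ne Y_n'\}$. Either vector is determined by the other together with $\mathbf Y\oplus\mathbf Y'$. Hence
$$|I(\mathbf X_A;\mathbf Y|\mathbf X_{A^c})-I(\mathbf X_A;\mathbf Y'|\mathbf X_{A^c})|\le H(\mathbf Y\oplus\mathbf Y')\le2\sum_{n=1}^N\sqrt{\pi_n}.\tag{15}$$

**Proposition 2.** For all $\mathbf s\in[0,L^2]^K$, $A$ and $\mathbf b$,
$$\bar I_A(\mathbf b,\mathbf X^{\mathbf s})\le G_A(\mathbf s)+o(K),\qquad \bar I_A(\mathbf 0,\mathbf X^{\mathbf s})\ge G_A(\mathbf s)-o(K).$$

*Proof.* Write $\mathbf X=\mathbf X^{\mathbf s}$. Removing from $A$ the indices with $s_k=0$ changes neither side, so we assume there are none.

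Introduce the side observation $\mathbf B_\gamma=\gamma\mathbf X_A+\boldsymbol\beta_\gamma$, $\gamma\ge0$, where $\boldsymbol\beta$ is an independent standard Brownian motion. This is an unquantized Gaussian channel with SNR $\gamma$. Define
$$D_{n,\gamma}=\big(\mathbf X_{A^c},\ (\mathbf B_t)_{t\le\gamma},\ \mathbf h_1,Y_1,\dots,\mathbf h_n,Y_n\big),$$
$$F_n(\gamma)=I(\mathbf X_A;D_{n,\gamma}),\qquad v_n(\gamma)=\frac1K\,\mathbb E\operatorname{tr}\operatorname{Cov}(\mathbf X|D_{n,\gamma})\in[0,\rho].$$
Then $F_N(0)=\bar I_A(\mathbf b,\mathbf X)$ and $F_0(\gamma)=\frac12\sum_{k\in A}\ln(1+\gamma s_k)$. The next lemma gives the increments of $F$ in both arguments.

**Lemma 4.** Uniformly in $n<N$, $\mathbf b$, and $\gamma,\theta\ge0$,
$$0\le\tfrac12\theta Kv_n(\gamma)-\big[F_n(\gamma+\theta)-F_n(\gamma)\big]\le\tfrac14\theta^2KL^4,\tag{16}$$
$$F_{n+1}(\gamma)-F_n(\gamma)=\iota_{b_{n+1}}(v_n(\gamma),\rho)+o(1).\tag{17}$$

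*Proof.* See Appendix D. ∎

Take $r_0,\dots,r_{N-1}\in[0,\alpha]$, with average $\bar r$. Set $\gamma_N=0$, $\gamma_n=\gamma_{n+1}+r_n/N$, and $\bar v_n=v_n(\gamma_{n+1})$. Note that $\gamma_0=\bar r$ and $r_n/N\le1/K$. Applying Lemma 4 to each difference $F_{n+1}(\gamma_{n+1})-F_n(\gamma_n)$ and summing, we obtain
$$F_N(0)=F_0(\bar r)+\sum_{n=0}^{N-1}\Big[\iota_{b_{n+1}}(\bar v_n,\rho)-\frac{r_n\bar v_n}{2\alpha}\Big]+o(K).\tag{18}$$

For the upper bound, let every $r_n$ equal $r^*$. By Lemma 2(iii), each bracket is at most $\Lambda_\rho(r^*)$, and (10) gives the claim.

For the lower bound, let $\mathbf b=\mathbf 0$, and choose $r_n=2\alpha\,\iota'(\bar v_n,\rho)\in[0,\alpha]$ in decreasing order of $n$. This is possible because $\bar v_n$ depends only on $r_{n+1},\dots,r_{N-1}$. Since $\iota$ is concave in $V$, the $n$th bracket equals $\Lambda_\rho(r_n)$. Since $\Lambda_\rho$ is convex, the sum is at least $N\Lambda_\rho(\bar r)$. Now (10) gives the claim. ∎

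Proposition 2 implies that $A\mapsto G_A(\mathbf s)$ is a rank function for every $K$, $N$ and $\mathbf s$. Indeed, replace each transmitter by $m$ transmitters with the same variance, and replace $N$ by $mN$. This multiplies (8) by $m$. Letting $m\to\infty$ expresses $G_A(\mathbf s)$ as a limit of normalized conditional mutual informations, each of which is a rank function of $A$.

**Proposition 3.** If $\mathbf X\in\mathscr P_L$ has variance profile $\mathbf s$, then for all $A$ and $\mathbf b$,
$$\bar I_A(\mathbf b,\mathbf X)\le\bar I_A(\mathbf b,\mathbf X^{\mathbf s})+CK^{4/5}.$$

*Proof.* Let $m=\lceil K^{1/5}\rceil$. Partition $[1:K]$ into at most $2m$ groups, each contained in $A$ or in $A^c$, so that $\sqrt{s_k}$ varies by at most $L/m$ within a group. Let $\boldsymbol\Theta$ be block diagonal, with an independent Haar orthogonal block for each group. Put $\mathbf X'=\boldsymbol\Theta\mathbf X$, and let $\mathbf Y'$ be the corresponding output.

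For fixed $\boldsymbol\Theta$, the matrices $\mathbf H\boldsymbol\Theta$ and $\mathbf H$ have the same law. Therefore
$$\bar I_A(\mathbf b,\mathbf X)=H(\mathbf Y'|\mathbf X_{A^c}',\mathbf H,\boldsymbol\Theta)-H(\mathbf Y'|\mathbf X',\mathbf H)\le\bar I_A(\mathbf b,\mathbf X').$$

We next couple $\mathbf X'$ with $\mathbf X^{\mathbf s}$. Take an independent $\mathbf W\sim\mathcal N(0,\mathbf I_K)$. Set $X_k^{\mathbf s}=\sqrt{s_k}W_k$, and for each group $g$ set $\mathbf X_g'=\|\mathbf X_g\|\,\mathbf W_g/\|\mathbf W_g\|$. These have the required laws, and different groups are independent.

Let group $g$ have size $K_g$ and mean variance $\bar s_g$. Both $\|\mathbf X_g\|^2$ and $\bar s_g\|\mathbf W_g\|^2$ have mean $K_g\bar s_g$ and variance at most $2K_gL^4$. Using $(x-y)^2\le|x^2-y^2|$ for $x,y\ge0$, we get
$$\mathbb E\|\mathbf X_g'-\sqrt{\bar s_g}\,\mathbf W_g\|^2\le C\sqrt{K_g}.$$
Also, $\mathbb E\|\mathbf X_g^{\mathbf s}-\sqrt{\bar s_g}\,\mathbf W_g\|^2\le K_gL^2/m^2$. Summing over the groups gives
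$$\mathbb E\|\mathbf X'-\mathbf X^{\mathbf s}\|^2\le C\big(\sqrt{mK}+K/m^2\big)\le CK^{3/5}.$$
Since $\mathbb E\|\mathbf H\mathbf x\|^2=\alpha\|\mathbf x\|^2$ for fixed $\mathbf x$, averaging (14) over $\mathbf H$ completes the proof. ∎

The next step allows the inputs and the thresholds to depend on $\mathbf H$.

**Proposition 4.** Fix $L,\delta>0$. For all large $K$, with probability at least $1-2e^{-K/2}$,
$$\sup_{A,\ \mathbf b\in\mathbb R^N,\ \mathbf X\in\mathscr P_L}\big|I_A(\mathbf H,\mathbf b,\mathbf X)-\bar I_A(\mathbf b,\mathbf X)\big|\le\delta K.$$

*Proof.* Fix $\kappa\in(0,1)$. We approximate $(\mathbf b,\mathbf X)$ in two steps, neither of which depends on $\mathbf H$.

First, clip each $b_n$ to $[-1/\kappa,1/\kappa]$. This changes $Y_n$ only if $|\mathbf h_n\cdot\mathbf X+Z_n|\ge1/\kappa$. By Chebyshev's inequality, (15) applies with $\pi_n\le\kappa^2(L^2\|\mathbf h_n\|^2+1)$.

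Second, round each offset to a multiple of $\kappa$, and discretize the input laws. The zero-mean laws on $\mathbb R$ with fourth moment at most $L^4$ are tight and have uniformly integrable second moments. They therefore have a finite $\kappa$-net, drawn from the same class, in the quadratic Wasserstein distance. Couple each $X_k$, independently over $k$, with a variable $X_k^\circ$ whose law is in this net, so that $\mathbb E(X_k-X_k^\circ)^2\le\kappa^2$. The differences are independent with zero mean, so the expectation in (14) is at most $\kappa^2(\|\mathbf H\|_F^2+N)$.

The resulting pairs $(\mathbf b^\circ,\mathbf X^\circ)$ range over at most $M^{N+K}$ possibilities, where $M$ depends only on $\kappa$ and $L$. For all $\mathbf H$ and $A$,
$$|I_A(\mathbf H,\mathbf b,\mathbf X)-I_A(\mathbf H,\mathbf b^\circ,\mathbf X^\circ)|\le C\kappa\sqrt N\big(\|\mathbf H\|_F+\sqrt N\big).\tag{19}$$
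We have $\mathbb E\|\mathbf H\|_F\le\sqrt N$. By Gaussian concentration [18, Thm. 5.6], $\|\mathbf H\|_F\le2\sqrt N$ with probability at least $1-e^{-K/2}$. Choose $\kappa$ so that the right side of (19) is at most $\delta K/3$, both on this event and in expectation.

Now fix $(A,\mathbf b^\circ,\mathbf X^\circ)$. The coordinates of $\mathbf X^\circ$ are independent with zero mean, so
$$\mathbb E\|(\mathbf H-\mathbf H')\mathbf X^\circ\|^2\le L^2\|\mathbf H-\mathbf H'\|_F^2 .$$
By (14), $I_A$ is a $2L\sqrt\alpha$-Lipschitz function of the standard Gaussian matrix $\sqrt K\,\mathbf H$. Gaussian concentration gives
$$\Pr\big\{|I_A(\mathbf H,\mathbf b^\circ,\mathbf X^\circ)-\bar I_A(\mathbf b^\circ,\mathbf X^\circ)|>\delta K/3\big\}\le2\exp\Big(-\frac{\delta^2K^2}{72\alpha_0L^2}\Big).\tag{20}$$
There are at most $2^KM^{(1+\alpha_0)K}$ such triples, and a union bound completes the proof. ∎

It remains to treat inputs of arbitrary size. Let $\omega(\xi;t)=\max_a\Pr\{a\le\xi\le a+t\}$ be Lévy's concentration function. The Kolmogorov–Rogozin inequality [19] states that, for independent $\xi_k$ and $0<\lambda\le t$,
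$$\omega\Big(\sum_k\xi_k;t\Big)\le\frac{C_0\,t}{\lambda}\Big(\sum_k\big[1-\omega(\xi_k;\lambda)\big]\Big)^{-1/2},\tag{21}$$
where $C_0\ge1$ is an absolute constant.

**Proposition 5.** Let $0<\delta<\frac14$, $L=8C_0\delta^{-5/2}$ and $K\ge4C_0^2\delta^{-3}$. Suppose that a fixed matrix $\mathbf H$ has the following two properties.

(a) Each row has at most $\delta K$ entries of modulus less than $\delta/\sqrt K$.

(b) $I_A(\mathbf H,\mathbf b,\mathbf X)\le G_A(\mathbf s)+2\delta K$ for all $A$, all $\mathbf b$, and all $\mathbf X\in\mathscr P_L$, where $\mathbf s$ is the variance profile of $\mathbf X$.

Then, for every $\mathbf b$ and every $\mathbf X$ with independent coordinates of finite variance, there is a finite-valued random profile $\mathbf S$ with $\mathbb E[S_k]\le\operatorname{Var}(X_k)$ such that
$$I_A(\mathbf H,\mathbf b,\mathbf X)\le\mathbb E[G_A(\mathbf S)]+\epsilon_1(\delta)K\quad\text{for all }A.\tag{22}$$
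Here $\epsilon_1(\delta)=2\alpha_0\sqrt\delta+H_b(2\delta)+2\delta\ln\frac1\delta+(\alpha_0+2)\delta$.

*Proof.* We begin by choosing the scale. The function $d(t)=\sum_k[1-\omega(X_k;t)]$ tends to zero as $t\to\infty$. Let $\sigma$ be the smallest element of $\{1,2,4,\dots\}$ with $d(L\sigma)\le2\delta K$. Raise the noise to this level by putting
$$\mathbf Y'=\Gamma(\mathbf H\mathbf X+\mathbf b+\sigma\mathbf Z).$$

We claim that $\Pr\{Y_n\ne Y_n'\}\le\delta$. This is trivial if $\sigma=1$. Otherwise $d(L\sigma/2)>2\delta K$. Put $\lambda=\delta L\sigma/(2\sqrt K)$. Whenever $|H_{nk}|\ge\delta/\sqrt K$, we have $\omega(H_{nk}X_k;\lambda)\le\omega(X_k;L\sigma/2)$. So (a) gives
$$\sum_k\big[1-\omega(H_{nk}X_k;\lambda)\big]\ge\delta K .$$
The two outputs can differ only if $|\mathbf h_n\cdot\mathbf X+b_n|\le\sigma|Z_n|$. Conditioning on $Z_n$ and applying (21) with $t=2\sigma|Z_n|+\lambda$, we get
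$$\Pr\{Y_n\ne Y_n'\}\le C_0\Big(\frac{4\,\mathbb E|Z_n|}{\delta^{3/2}L}+\frac1{\sqrt{\delta K}}\Big)\le\delta .$$
By (15), replacing $\mathbf Y$ with $\mathbf Y'$ changes $I_A$ by at most $2N\sqrt\delta$.

We next reveal the inputs that exceed this scale. For each $k$, choose a closed interval $\mathcal X_k$ of length $L\sigma$ with $\Pr\{X_k\in\mathcal X_k\}=\omega(X_k;L\sigma)$. Let $\mathcal O=\{k:X_k\notin\mathcal X_k\}$ and $\Omega=(\mathcal O,\mathbf X_{\mathcal O})$. Then $\mathbb E|\mathcal O|\le2\delta K$, and hence $H(\mathcal O)\le KH_b(2\delta)$. Since $\Omega$ is a function of $\mathbf X$, the chain rule gives
$$I(\mathbf X_A;\mathbf Y'|\mathbf X_{A^c})\le H(\mathcal O)+I(\mathbf X_{\mathcal O\cap A};\mathbf Y'|\mathbf X_{A^c},\mathcal O)+I(\mathbf X_A;\mathbf Y'|\mathbf X_{A^c},\Omega).\tag{23}$$

Given $\mathcal O$, the inputs and the noise remain independent. The middle term of (23) is therefore at most $H(\mathbf Y'|\mathbf X_{(\mathcal O\cap A)^c},\mathbf Z,\mathcal O)$. Under this conditioning, $\mathbf Y'$ is the sign pattern of $N$ affine functions of at most $|\mathcal O|$ variables.

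An arrangement of $N$ hyperplanes in $\mathbb R^m$ has at most $\sum_{i\le m}\binom Ni$ cells [20, Sec. 6.1]. The same bound holds for our patterns, because adding a small positive constant to each function makes every realized pattern strict. Since $\sum_{i\le m}\binom Ni\le\delta^{-m}(1+\delta)^N$, it follows that
$$I(\mathbf X_{\mathcal O\cap A};\mathbf Y'|\mathbf X_{A^c},\mathcal O)\le2\delta K\ln\tfrac1\delta+\delta N.\tag{24}$$

Finally, condition on a value of $\Omega$. The inputs are still independent. Those in $\mathcal O$ are constant, and each of the others lies in its interval $\mathcal X_k$. Thus $\tilde{\mathbf X}=(\mathbf X-\mathbb E[\mathbf X|\Omega])/\sigma$ has a conditional law in $\mathscr P_L$, and
$$\mathbf Y'=\Gamma(\mathbf H\tilde{\mathbf X}+\tilde{\mathbf b}+\mathbf Z),\qquad\tilde{\mathbf b}=\big(\mathbf b+\mathbf H\,\mathbb E[\mathbf X|\Omega]\big)/\sigma .$$
By (b), the last term of (23) is at most $\mathbb E[G_A(\mathbf S)]+2\delta K$, where $S_k=\operatorname{Var}(X_k|\Omega)/\sigma^2$. This profile is a function of $\mathcal O$ alone, does not depend on $A$, and satisfies $\mathbb E[S_k]\le\operatorname{Var}(X_k)$. Adding the error terms gives (22). ∎

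For achievability, we also need to know that bounded profiles suffice in (11).

**Lemma 5.** Let $0<\delta<\frac14$. For every profile $\mathbf s$, there is a profile $\mathbf s''$ with $s_k''\le\min\{s_k,\delta^{-2}\}$ such that
$$G_A(\mathbf s)\le G_A(\mathbf s'')+\epsilon_2(\delta)K\quad\text{for all }A.$$
Here $\epsilon_2(\delta)=\frac\delta2[\ln(1+\delta^{-2})+\alpha_0^2]+\delta+\alpha_0\sqrt\delta$.

*Proof.* See Appendix B. ∎

We can now prove Theorem 1. Choose $\delta<\frac14$ so that $\epsilon_1(\delta)<\epsilon$ and $\epsilon_2(\delta)+2\delta\le\epsilon$. Take $L$ as in Proposition 5.

Since $\Pr\{|W|<\delta\}<0.8\delta$, Hoeffding's inequality shows that property (a) fails with probability at most $Ne^{-0.08\delta^2K}$. For large $K$, Propositions 2–4 show that, with probability at least $1-2e^{-K/2}$, property (b) holds and
$$I_A(\mathbf H,\mathbf 0,\mathbf X^{\mathbf s})\ge G_A(\mathbf s)-2\delta K\qquad\text{for all }A\text{ and all }\mathbf s\in[0,\delta^{-2}]^K.\tag{25}$$
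For (25), note that these Gaussian vectors belong to $\mathscr P_L$. None of these events involves $\mathbf P$. Fix a matrix $\mathbf H$ for which all of them occur.

For part (i), let $\mathbf R$ satisfy (2). Apply Proposition 5 for each value of $U$, and mix the resulting profiles according to the law of $U$. This gives a finite-valued $\mathbf S$ with $\mathbb E[S_k]\le P_k$ and
$$R(A)\le\mathbb E[G_A(\mathbf S)]+\epsilon_1(\delta)K\quad\text{for all }A.$$
Since $A\mapsto\mathbb E[G_A(\mathbf S)]$ is a rank function, Lemma 1 gives a point of $\mathscr G(\mathbf P)$ within distance $\epsilon_1(\delta)K$. The strict inequality $\epsilon_1(\delta)<\epsilon$ covers the closure in the definition of $\mathscr C$.

For part (ii), let $\mathbf R$ satisfy (11). Take $U=\mathbf S$. Given $U=\mathbf s$, use the input $\mathbf X^{\mathbf s''}$, with $\mathbf s''$ from Lemma 5. The power constraints hold, and this choice does not involve $\mathbf H$. By Lemma 5 and (25),
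$$R(A)\le I(\mathbf X_A;\mathbf Y|\mathbf X_{A^c},U)+\epsilon K\quad\text{for all }A.$$
Lemma 1 gives a point of $\mathscr C(\mathbf H,\mathbf 0,\mathbf P)$ within distance $\epsilon K$. ∎

## V. Conclusion

For a real i.i.d. Gaussian channel matrix known to all terminals, and for bounded $N/K$, we have determined the capacity region of the one-bit MAC up to a vanishing average gap per user. The result is uniform in the powers and in the fixed thresholds. Of the effects seen with one antenna, time sharing with power control persists at first order, while discrete constellations and shifted thresholds bring no first-order gain. The theorem does not identify the exactly optimal inputs at finite $K$. It also does not cover correlated antennas, analog combining, or thresholds that adapt to past outputs.

## Appendix A: Proof of Lemma 2

The hazard rate $\lambda=\phi/Q$ satisfies $\lambda'(t)=1-\operatorname{Var}(W|W>t)<1$. Hence
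$$(\ln J)'(t)=\lambda(t)-\lambda(-t)-2t\le0\qquad\text{for }t\ge0 .$$
So $J$ is even and nonincreasing in $|t|$. In particular, $J\le J(0)=2/\pi$, and $j$ is nonincreasing. Since $J$ vanishes at infinity, it is a positive mixture of indicators of intervals $[-a,a]$.

The derivative of $z\Pr\{\sqrt z\,|W|\le a\}$ with respect to $z$ is $2\Phi(y)-1-y\phi(y)$, where $y=a/\sqrt z$. This expression vanishes at $y=0$, and its derivative in $y$ is $(1+y^2)\phi(y)>0$. It is therefore nonnegative and decreasing in $z$. This proves (i).

The function $u(V,y)=\Phi(y/\sqrt{1+V})$ satisfies $\partial_Vu=\frac12u_{yy}$. Differentiating (5), with $y=\sqrt{\rho-V}\,W+b$, gives
$$\frac{\partial\iota_b}{\partial V}=\frac12\mathbb E\big[H_b'(u)u_{yy}-(H_b(u))_{yy}\big]=\frac12\mathbb E\frac{u_y^2}{u(1-u)}=\frac1{2(1+V)}\mathbb E\,J\Big(\frac{y}{\sqrt{1+V}}\Big).$$
For $b=0$, this yields (7) and the formula for $\psi'$. A Gaussian variable of given variance is most likely to fall in $[-a,a]$ when its mean is zero. So the derivative is largest at $b=0$. As $\iota_b(0,\rho)=0$, this proves (iii).

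With $z=(1-x)/x$, we have $\psi'(x)=\frac12(1+z)j(z)$. Write $J(t)=e^{-t^2}w(t)$, where $w=1/(2\pi\Phi Q)$ increases with $|t|$. Then
$$(1+z)j(z)=\frac{1+z}{\sqrt{1+2z}}\ \mathbb E\,w\Big(\sqrt{\frac z{1+2z}}\,W\Big).$$
Both factors increase with $z$, so $\psi$ is concave.

Comparing the Gaussian measure of a centered square with that of its inscribed disc gives $(2\Phi(t)-1)^2\ge1-e^{-t^2/2}$. Thus $4\Phi Q\le e^{-t^2/2}$, and $H_b(\Phi(t))\le e^{-t^2/4}\ln2$. Taking expectations,
$$\psi(x)\le\ln2\,\sqrt{\frac{2x}{1+x}}\le\sqrt x .$$
This also gives continuity at zero, and completes (ii). ∎

## Appendix B: Proofs of Proposition 1 and Lemma 5

### A. Proposition 1

With $V=V_A(r)$, equation (9) reads $r(1+V)=\alpha\,j(\frac{\rho-V}{1+V})$. The left side increases strictly from $0$ to $\infty$ with $r$. The right side is positive, at most $\alpha$, and nonincreasing in $r$. So there is a unique solution $r^*$, and $r^*\le\alpha$.

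The derivative of the objective in (8) is $\frac K2V_A'(r)\,[2\alpha\iota'(V,\rho)-r]$. Since $V_A'\le0$, it is nonpositive before $r^*$ and nonnegative after $r^*$.

Choosing $V=V_A(r)$ in $\Lambda_\rho(r)$ shows that the objective in (10) is at least that in (8). At $r^*$ the two are equal, by (9) and the concavity of $\iota$ in $V$. ∎

### B. Lemma 5

We first cap the largest variances. Let $t$ be the $\lceil\delta K\rceil$th largest entry of $\mathbf s$, and put $s_k'=\min\{s_k,t\}$. Fewer than $\delta K$ entries change, and the mean $\rho'$ of $\mathbf s'$ satisfies $\delta t\le\rho'\le\rho$.

Fix $A$. Let $r'$ solve (9) for $\mathbf s'$, and let $V'$ be the corresponding value of $V_A$. For $V\ge V'$, Lemma 2(ii) gives $\iota'(V,\rho)\le\iota'(V',\rho')=r'/(2\alpha)$. So the maximum that defines $\Lambda_\rho(r')$ is attained in $[0,V']$. On that interval $\iota(V,\rho)\le\iota(V,\rho')$. Hence $\Lambda_\rho(r')\le\Lambda_{\rho'}(r')$.

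Next, put $\hat r=1/(\delta(1+\rho))$. By concavity, $\iota(V,\rho)\le\psi(v)\le\sqrt v$, where $v=V/(1+\rho)$. Thus
$$\Lambda_\rho(\hat r)\le\max_{v\ge0}\Big(\sqrt v-\frac v{2\alpha\delta}\Big)=\frac{\alpha\delta}2 .$$
Since $\sum_k\hat rs_k\le K/\delta$, Jensen's inequality bounds the sum of $\ln(1+\hat rs_k)$ over the changed entries by $\delta K\ln(1+\delta^{-2})$. Using $r=\min\{r',\hat r\}$ in (10) for $\mathbf s$, and noting that $\Lambda_{\rho'}\ge0$, we obtain
$$G_A(\mathbf s)\le G_A(\mathbf s')+\frac{\delta K}2\big[\ln(1+\delta^{-2})+\alpha^2\big].$$

If $t\le\delta^{-2}$, take $\mathbf s''=\mathbf s'$. Otherwise, scale down by setting $\mathbf s''=\mathbf s'/(\delta^2t)$. For any profile, write $\eta=1/(1+\rho)$. After rescaling $r$, formula (10) becomes
$$G_A(\mathbf s)=\min_{r\ge0}\Big\{\frac12\sum_{k\in A}\ln(1+r\eta s_k)+N\max_{\eta\le x\le1}\Big[\psi(x)-\psi(\eta)-\frac{r(x-\eta)}{2\alpha}\Big]\Big\}.$$
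The mean of $\mathbf s''$ is at least $1/\delta$, so $\eta'\le\eta''\le\delta$. We compare the objectives for $\mathbf s'$ and $\mathbf s''$ at the same $r$.

Because $\eta s_k=(1-\eta)s_k/\rho$, we have $\eta's_k'\le\eta''s_k''/(1-\delta)$. The first term for $\mathbf s'$ therefore exceeds that for $\mathbf s''$ by at most $-\frac K2\ln(1-\delta)\le\delta K$.

For $x\ge\eta''$, the bracket for $\mathbf s'$ exceeds that for $\mathbf s''$ by at most $\psi(\eta'')$. For $x<\eta''$, the bracket for $\mathbf s'$ is itself at most $\psi(\eta'')$, while the maximum for $\mathbf s''$ is nonnegative. Since $\psi(\eta'')\le\sqrt\delta$, we conclude that
$$G_A(\mathbf s')\le G_A(\mathbf s'')+\delta K+N\sqrt\delta.\qquad∎$$

## Appendix C: Proof of Lemma 3

Let $(\mathbf T,\boldsymbol\Delta)$ be a pair of random vectors in $\mathbb R^N$, independent of $\mathbf Z$, with $\mathbb E\|\boldsymbol\Delta\|^2<\infty$. For $t\in[0,1]$, put $\mathbf T^t=\mathbf T+t\boldsymbol\Delta$ and $\mathbf Y^t=\Gamma(\mathbf T^t+\mathbf Z)$. The probabilities
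$$\Pr\{\mathbf Y^t=\mathbf y\}=\mathbb E\prod_n\Phi\big((2y_n-1)T_n^t\big)$$
are positive and differentiable in $t$.

Let $\mathbf Y_{-n}^t$ denote $\mathbf Y^t$ without its $n$th entry. Put $q_n=\Pr\{Y_n^t=1|\mathbf Y_{-n}^t\}$ and $\ell_n=\ln\frac{q_n}{1-q_n}$. Differentiating the entropy, and pairing the outputs that differ only in position $n$, gives
$$\frac d{dt}H(\mathbf Y^t)=-\sum_{n=1}^N\mathbb E\big[\Delta_n\,\phi(T_n^t)\,\ell_n\big].$$
We have $\phi^2\le\Phi Q$ by Lemma 2(i), and $\mathbb E[\Phi(T_n^t)|\mathbf Y_{-n}^t]=q_n$. By the concavity of $q(1-q)$,
$$\mathbb E\big[\phi(T_n^t)^2\ell_n^2\big]\le\mathbb E\big[q_n(1-q_n)\ell_n^2\big]=\mathbb E\,\frac{\ell_n^2}{4\cosh^2(\ell_n/2)}\le1 .$$
The Cauchy–Schwarz inequality now yields
$$|H(\mathbf Y^1)-H(\mathbf Y^0)|\le\sqrt{N\,\mathbb E\|\boldsymbol\Delta\|^2}.\tag{26}$$

Take $\mathbf T^0=\mathbf H\mathbf X+\mathbf b$ and $\mathbf T^1=\mathbf H'\mathbf X'+\mathbf b'$. By the independence assumption, the first entropy in (3) may be computed, for both channels, by conditioning on the pair $(\mathbf X_{A^c},\mathbf X_{A^c}')$. The second may be computed by conditioning on $(\mathbf X,\mathbf X')$. Applying (26) under each conditioning and averaging by Jensen's inequality proves (14). ∎

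## Appendix D: Proof of Lemma 4

Write $D=D_{n,\gamma}$, $\hat{\mathbf X}=\mathbb E[\mathbf X|D]$, $\boldsymbol\Sigma=\operatorname{Cov}(\mathbf X|D)$ and $V=v_n(\gamma)$.

### A. The side channel

Since $\Phi$ is log-concave, the conditional density of $\mathbf X_A$ given $D$ has the form $e^{-u}$ with $\nabla^2u\succeq L^{-2}\mathbf I$. The Brascamp–Lieb inequality [21] gives, for smooth $g$,
$$\operatorname{Var}(g(\mathbf X)|D)\le L^2\,\mathbb E\big[\|\nabla g(\mathbf X)\|^2\,\big|D\big].\tag{27}$$
In particular, $\boldsymbol\Sigma\preceq L^2\mathbf I$. The same holds at every larger value of $\gamma$.

Let $i_\theta(D)$ be the mutual information between $\mathbf X_A$ and $D_{n,\gamma+\theta}$, conditioned on the realized value of $D$. In a vector Gaussian channel, the first two derivatives of the mutual information with respect to the SNR are $\frac12\mathbb E\operatorname{tr}\mathbf C$ and $-\frac12\mathbb E\operatorname{tr}\mathbf C^2$, where $\mathbf C$ is the posterior covariance [22], [23]. Therefore
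$$0\le\tfrac12\theta\operatorname{tr}\boldsymbol\Sigma-i_\theta(D)\le\tfrac14\theta^2KL^4.\tag{28}$$
Taking expectations proves (16).

### B. Fluctuations of the likelihood

Let $\mathbf M=\mathbb E[\mathbf X|D_{0,\gamma}]$. The vectors $\mathbf M$ and $\mathbf X-\mathbf M$ are independent Gaussians, with covariances at most $L^2\mathbf I$. Write $Y^n=(Y_1,\dots,Y_n)$ and $\mathbf h^n=(\mathbf h_1,\dots,\mathbf h_n)$, and put
$$f_\gamma=-\ln p(Y^n|\mathbf M,\mathbf h^n).$$
We claim that
$$\operatorname{Var}(f_\gamma)\le CK.\tag{29}$$

Given $(\mathbf M,\mathbf X)$, the pairs $(\mathbf h_i,Y_i)$ are independent. Omitting the $i$th pair reduces $f_\gamma$ by $-\ln p(Y_i|Y^n_{-i},\mathbf M,\mathbf h^n)$. The second moment of this quantity is at most $2\max_{0<q\le1}q\ln^2q<2$. The Efron–Stein inequality [18, Thm. 3.1] thus gives
$$\mathbb E\operatorname{Var}(f_\gamma|\mathbf M,\mathbf X)\le2n.\tag{30}$$

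It remains to bound the variance of $m(\mathbf M,\mathbf X)$, where
$$m(\boldsymbol\mu,\mathbf x)=-\mathbb E_{\mathbf h^n}\sum_{y^n}p(y^n|\mathbf x,\mathbf h^n)\ln\mathbb E_{\boldsymbol\xi}\,p(y^n|\boldsymbol\mu+\boldsymbol\xi,\mathbf h^n).$$
Here $p(y^n|\mathbf x,\mathbf h^n)$ is the channel law, and $\boldsymbol\xi$ is distributed as $\mathbf X-\mathbf M$. This function is smooth on $\mathbb R^K\times\mathbb R^K$, and $m(\mathbf M,\mathbf X)=\mathbb E[f_\gamma|\mathbf M,\mathbf X]$.

Consider the score $\boldsymbol\zeta=\nabla_{\mathbf x}\ln p(Y^n|\mathbf x,\mathbf h^n)$, evaluated at $\mathbf x=\mathbf X$. Given $(\mathbf M,\mathbf X)$, it has mean zero and covariance
$$\sum_{i\le n}\mathbb E\big[J(\mathbf h_i\cdot\mathbf X+b_i)\,\mathbf h_i\mathbf h_i^{\mathsf T}\,\big|\,\mathbf X\big]\preceq\frac nK\mathbf I .$$
Since $\nabla_{\mathbf x}m=\mathbb E[(f_\gamma-m)\boldsymbol\zeta|\mathbf M,\mathbf X]$, the Cauchy–Schwarz inequality in each direction gives $\|\nabla_{\mathbf x}m\|^2\le\alpha\operatorname{Var}(f_\gamma|\mathbf M,\mathbf X)$. By (30), $\mathbb E\|\nabla_{\mathbf x}m\|^2\le2\alpha n$.

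The gradient of $f_\gamma$ with respect to $\mathbf M$ is $-\mathbb E[\boldsymbol\zeta|D]$. By Jensen's inequality, $\mathbb E\|\nabla_{\boldsymbol\mu}m\|^2\le\mathbb E\|\boldsymbol\zeta\|^2\le n$.

The Gaussian Poincaré inequality for the pair $(\mathbf M,\mathbf X-\mathbf M)$ now gives
$$\operatorname{Var}(m)\le L^2\,\mathbb E\big[\|\nabla_{\boldsymbol\mu}m+\nabla_{\mathbf x}m\|^2+\|\nabla_{\mathbf x}m\|^2\big]\le CK.$$
Together with (30), this proves (29).

### C. Concentration of the posterior variance

By Bayes' rule,
$$\ln\frac{p(\mathbf X_A|D_{n,\gamma+\theta})}{p(\mathbf X_A|D_{n,\gamma})}=\ln p(\mathbf X_A|D_{0,\gamma+\theta})-\ln p(\mathbf X_A|D_{0,\gamma})+f_{\gamma+\theta}-f_\gamma .$$
The first two terms on the right are Gaussian log-densities, each with variance $|A|/2$. By (29), the left side therefore has variance at most $CK$. Its conditional expectation given $D$ is $i_\theta(D)$, so $\operatorname{Var}(i_\theta(D))\le CK$. Using (28) with $\theta=K^{-1/4}$, we obtain
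$$\mathbb E|\operatorname{tr}\boldsymbol\Sigma-KV|\le C\big(\sqrt K/\theta+\theta K\big)\le CK^{3/4}.\tag{31}$$

### D. Adding one antenna

Let $\mathbf X^1,\mathbf X^2$ be conditionally independent samples from the law of $\mathbf X$ given $D$. Put $\mathbf u_0=\hat{\mathbf X}$, and $\mathbf u_i=\mathbf X^i-\hat{\mathbf X}$ for $i=1,2$. By (27), for $i=1,2$,
$$\mathbb E(\mathbf u_1\cdot\mathbf u_2)^2\le KL^4,\qquad\mathbb E(\mathbf u_0\cdot\mathbf u_i)^2\le KL^4,\qquad\mathbb E\big(\|\mathbf u_i\|^2-\operatorname{tr}\boldsymbol\Sigma\big)^2\le4KL^4 .$$
Moreover, $\mathbf u_0+\mathbf u_1$ has the law of $\mathbf X$, so its squared norm has mean $K\rho$ and variance at most $2KL^4$. With (31), these bounds show that the matrix $(\mathbf u_i\cdot\mathbf u_l/K)_{i,l=0}^2$ differs from $\operatorname{diag}(\rho-V,V,V)$ by at most $CK^{-1/4}$, entrywise in mean absolute value.

Write $\mathbf h=\mathbf h_{n+1}$ and $b=b_{n+1}$. The row $\mathbf h$ is independent of $(D,\mathbf X^1,\mathbf X^2)$. Given these variables, $(\mathbf h\cdot\mathbf u_i)_{i=0}^2$ is a centered Gaussian vector whose covariance is the matrix above. Interpolating between the two covariances shows that, for every $g$ whose second derivatives are bounded by an absolute constant,
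$$\Big|\mathbb E\,g(\mathbf h\cdot\mathbf u_0,\mathbf h\cdot\mathbf u_1,\mathbf h\cdot\mathbf u_2)-\mathbb E\,g\big(\sqrt{\rho-V}\,W_0,\sqrt V\,W_1,\sqrt V\,W_2\big)\Big|\le CK^{-1/4},\tag{32}$$
where $W_0,W_1,W_2$ are independent standard normal variables.

Let $q=\Pr\{Y_{n+1}=1|D,\mathbf h\}$ and $\tilde q=\Phi\big((\mathbf h\cdot\mathbf u_0+b)/\sqrt{1+V}\big)$. Apply (32) to
$$g(t_0,t_1,t_2)=\prod_{i=1}^2\Big[\Phi(t_0+t_i+b)-\Phi\Big(\frac{t_0+b}{\sqrt{1+V}}\Big)\Big].$$
The first expectation in (32) equals $\mathbb E(q-\tilde q)^2$, and the second is zero. Since $H_b$ is uniformly continuous,
$$F_{n+1}(\gamma)-F_n(\gamma)=I(\mathbf X_A;Y_{n+1}|D,\mathbf h)=\mathbb E\,H_b(\tilde q)-\mathbb E\,H_b\big(\Phi(\mathbf h\cdot\mathbf X+b)\big)+o(1).$$
The function $H_b\circ\Phi$ has a bounded second derivative, so (32) applies to both remaining expectations. It replaces them by the two terms of (5), with error $O(K^{-1/4})$. None of the constants depends on $n$, $\gamma$ or $\mathbf b$. This proves (17). ∎
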